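\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vg}{\boldsymbol{\gamma}}
\newcommand{\va}{\boldsymbol{\alpha}}
\newcommand{\vb}{\boldsymbol{\beta}}
\newcommand{\ve}{\boldsymbol{\varepsilon}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vF}{\mathbf{F}}
\newcommand{\Reg}{\mathrm{Regret}}
\newtheorem{theorem}{Theorem}[section]

\title{A Short Proof of the Regret Bound for\\ Nonstationary Online Time Series Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the $O(DG(T)\sqrt T)$ regret bound of Xie, Bijral and Lavista Ferres for online prediction of time series with trend and seasonality. Their argument passes through two recursively defined predictors and three lemmas. We instead multiply the model equation by one polynomial, the truncated inverse of the moving average polynomial. The data cancel, and the remaining error is bounded by tails of a geometric series. The algorithm, its memory and the bound are unchanged, the autoregressive part is arbitrary, and the same computation handles cointegrated vector series. The original proof also asserts that the generating model is the best model in hindsight. We prove this, in expectation, for centered processes and losses that vanish on a correct forecast, and show that the theorem itself fails if either convention is simply dropped. Finally, we work out the consequences for the NonSTOP meta-algorithm.
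\end{abstract}

\section{Introduction}

Prices, electricity demand and infection counts all drift or repeat with the seasons, and they arrive one observation at a time. A standard way to forecast such a series is to difference it and fit an AutoRegressive Moving Average (ARMA) model \citep{BJ}. Fitting online is awkward, because the noise is hidden and the loss is not convex in the moving average (MA) coefficients. \citet{Anava} avoided both problems by learning a longer autoregressive (AR) model, for instance with online gradient descent (OGD). \citet{Xie} extended this approach to seasonal, unbounded and cointegrated data. Their main result, Theorem 3.1, says that the resulting method, TSP-OGD, has regret $O(DG(T)\sqrt T)$ against the best invertible ARMA model. Their multivariate bound repeats its proof, and their bound for NonSTOP is deduced from it.

The analysis of OGD takes two lines. Nearly all of the existing proof goes into showing that some short AR model predicts almost as well as the ARMA model. We show that this follows from a single identity.

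\subsection{Contributions}

Write the model as $a(B)y_t=b(B)\eps_t$, where $B$ is the lag operator, and let $u$ be a Taylor polynomial of $1/b$. Apart from a term due to the initial values,
\[
u(B)a(B)\,y_t=u(B)b(B)\,\eps_t .
\]
The left side is the error of an AR forecast. The right side is nearly $\eps_t$, because $ub$ is nearly $1$. This is the whole approximation argument. It needs no infinite-memory predictor, no recursion for the errors, and no estimate of how fast the data grow. It is also valid for matrix coefficients, so the multivariate theorem needs no second argument.

We also repair one step. The original proof asserts that convexity and zero-mean noise make the generating parameters optimal. This can fail, and the theorem as printed fails with it. We obtain the theorem whenever the assertion is true, and we derive the assertion from Jensen's inequality under conventions that we make explicit. Section~\ref{sec:nonstop} treats NonSTOP. We do not revisit the separate follow-the-leader bound of \citet{Xie}.

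Proofs are collected in the appendices. Appendices~\ref{app:companion} and~\ref{app:main} contain the entire proof of the main theorem.

\subsection{Related Work}

The closest proofs are those of \citet{Anava}, \citet{Liu} and \citet{Xie}, which share one plan. They define an infinite-memory predictor by a recursion in time, and a finite-memory predictor by a recursion in both time and depth. They then compare the first with the generating model and the second with the first. The reduction to OGD and the AR comparator are theirs. Our contribution is to write that comparator as the product $ua$, which makes both comparisons unnecessary.

A shorter route is common for linear dynamical systems: unroll the Kalman filter and cut it off \citep{Kozdoba,Ghai,Tsiamis}. \citet{Pai} give a concise recent version for Luenberger predictors. In our notation this truncates $a/b$, and the discarded tail acts on the \emph{data}. Accordingly, \citet{Tsiamis} and \citet{Pai} assume a non-explosive system, bound its growth, and lengthen the memory to match. That route does not give the present theorem, in which $a$ is arbitrary and the memory does not depend on the coefficients of $a$. Truncating $1/b$ keeps the factor $a$ intact, so the tail acts on the \emph{noise} and the growth estimate disappears. \citet{Shao} and \citet{Wintenberger} study other online algorithms for these models, with the aims of removing hyperparameters and obtaining fast stochastic rates, respectively.

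Our tools are classical. Expanding the inverse of the MA polynomial is textbook material \citep{BJ}, and truncated division of lag polynomials underlies minimum-variance prediction \citep{Astrom}. Polynomial filters also appear in recent regret analyses \citep{Marsden,Pai}. The OGD estimate is due to \citet{Zinkevich}, and the fact about convex functions used in Step 3 is standard \citep[Section 8]{Rockafellar}. We include the proofs of both.

\section{Preliminaries: Time Series Modeling}

We write $Bx_t=x_{t-1}$, $\Delta=1-B$ and $\Delta_s=1-B^s$. For a power series $c(z)=\sum_j c_jz^j$ we put $\|c\|_1=\sum_j|c_j|$, so that $\|cc'\|_1\le\|c\|_1\|c'\|_1$. For vectors and matrices, $|\cdot|$ means the Euclidean and the operator norm.

\subsection{SARIMA}

A series $y_t$ is an ARMA process with parameters $(\va,\vb)$ and noise $\eps_t$ if
\begin{equation}\label{eq:arma}
a(B)y_t=b(B)\eps_t\quad(t\ge1),\qquad
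a(z)=1-\sum_{i=1}^{l_a}\alpha_iz^i,\quad b(z)=1+\sum_{i=1}^{l_m}\beta_iz^i .
\end{equation}
It is \emph{invertible} if $b$ has no zero in the closed unit disc. Nothing is assumed about the zeros of $a$. A series $x_t$ is a seasonal integrated ARMA (SARIMA) process if some difference $y_t=\Delta^d\Delta_s^{\tilde D}x_t$ is ARMA.

We call $y_t$ and $\eps_t$ for $t\le0$ the \emph{initial values}. They may be fixed or random, with uniformly bounded first moments, and any that are not supplied are zero. Thus the defect
\[
\delta_t=a(B)y_t-b(B)\eps_t
\]
is defined for all integers $t$, vanishes for $t\ge1$, and has $\rho_0:=\sup_t\E|\delta_t|<\infty$.

\subsection{EC-VARMA}

Cointegrated series $\vx_t\in\R^k$ are described by the error-corrected vector ARMA model
\[
\Delta\vx_t=\Pi\vx_{t-1}+\sum_{i=1}^{p-1}\Gamma_i\Delta\vx_{t-i}+\sum_{i=1}^q\Theta_i\ve_{t-i}+\ve_t .
\]
This is again an equation $a(B)\vx_t=b(B)\ve_t$, now with
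\begin{equation}\label{eq:ec}
a(z)=(1-z)\Big(I-\sum_{i=1}^{p-1}\Gamma_iz^i\Big)-\Pi z,\qquad b(z)=I+\sum_{i=1}^q\Theta_iz^i .
\end{equation}
Invertibility refers to the zeros of $\det b$. Initial values are treated as above.

\section{Univariate Methods}\label{sec:uni}

\subsection{TSP-OGD}

The assumptions of \citet{Xie} are as follows.
\begin{itemize}
\item[U1)] The transformed series $y_t=\tau(x_t)$ is an invertible ARMA process \eqref{eq:arma}. Here $\tau(x_t)=x_t-\mu_t$, with $\mu_t$ determined by earlier observations, and the inverse map is $\zeta(v)=v+\mu_t$.
\item[U2)] Each $\eps_t$ with $t\ge1$ is independent of the past, and $\E|\eps_t|\le M_{\max}$ for all $t$.
\item[U3)] Each loss $\ell_t:\R^2\to\R$ is convex and $L$-Lipschitz.
\item[U4)] The companion matrix $\vF$ of $b$ (Appendix~\ref{app:companion}) is diagonalized by a matrix of condition number at most $\kappa$. Its spectral radius is $\lambda<1$.
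\end{itemize}
The form of $\tau$ in U1 covers all the differencing transformations. \citet{Xie} impose it within their proof, as $x_t-\tilde x_t=\tau(x_t)-\tau(\tilde x_t)$.

Algorithm~\ref{alg:tsp} runs OGD over a compact convex set $\mathcal E\subset\R^M$ of diameter $D$, on the convex losses
\[
\ell^M_t(\vg)=\ell_t\Big(x_t,\ \zeta\Big(\sum_{i=1}^M\gamma_iy_{t-i}\Big)\Big).
\]
Their (sub)gradients on $\mathcal E$ have norm at most $G(t)$, where $G$ is nondecreasing. All we use about the memory chosen in line 1 is that
\begin{equation}\label{eq:m}
\kappa TLM_{\max}\lambda^{m+1}\le1 .
\end{equation}

\begin{algorithm}[t]
\caption{TSP-OGD \citep{Xie}}\label{alg:tsp}
\begin{algorithmic}[1]
\STATE Round $\log_\lambda\big((2\kappa TLM_{\max}\sqrt{l_m})^{-1}\big)$ up to a nonnegative integer $m$, and let $M=m+l_a$. (If $b=1$, take $m=\lambda=0$ and $\kappa=1$.)
\STATE Start from any $\vg^{(1)}\in\mathcal E$.
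\FOR{$t=1$ to $T$}
\STATE Forecast $\tilde x_t=\zeta\big(\sum_{i=1}^M\gamma^{(t)}_iy_{t-i}\big)$, then observe $x_t$.
\STATE Let $\vg^{(t+1)}$ be the projection of $\vg^{(t)}-\eta\nabla\ell^M_t(\vg^{(t)})$ onto $\mathcal E$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

As in the original, $\mathcal E$ must contain the AR approximation $\vg^*$ of the generating model. We define it by
\begin{equation}\label{eq:gamma}
\frac1{b(z)}=\sum_{j\ge0}\pi_jz^j,\qquad u(z)=\sum_{j=0}^m\pi_jz^j,\qquad u(z)a(z)=1-\sum_{i=1}^M\gamma^*_iz^i .
\end{equation}

The learner competes with the set $\mathcal K$ of all invertible ARMA$(l_a,l_m)$ models. The one-step forecast of a model $(\va',\vb')$, its conditional mean given the past and the initial values, is
\[
\hat y_t=\sum_i\alpha'_iy_{t-i}+\sum_i\beta'_ie_{t-i},
\]
where $e_t=y_t-\hat y_t$ for $t\ge1$ and $e_t=\eps_t$ for $t\le0$. (\citet{Anava} put $e_t=\eps_t$ for all $t$. Our proof covers that choice too.) Its loss is $f_t(\va',\vb')=\ell_t(x_t,\zeta(\hat y_t))$. In particular, the generating model has $f_t(\va,\vb)=\ell_t(x_t,x_t-\eps_t)$. With expected losses taken to be finite, let
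\begin{equation}\label{eq:regret}
\Reg=\sum_{t=1}^T\E\,\ell^M_t(\vg^{(t)})-\inf_{(\va',\vb')\in\mathcal K}\sum_{t=1}^T\E f_t(\va',\vb').
\end{equation}

\citet[proof of Lemma B.2]{Xie} take the noise to have mean zero and assert that $(\va,\vb)$ attains this infimum. The following conventions make the assertion true.
\begin{itemize}
\item[U5)] A correct forecast costs nothing, that is, $\ell_t(x,x)=0$. In addition, one of the following holds:
\begin{itemize}
\item[(a)] the process is centered, that is, the noise and the initial values have mean zero;
\item[(b)] for each $t$, the function $c\mapsto\E\,\ell_t(\eps_t,c)$ is minimized at $c=0$.
\end{itemize}
\end{itemize}
Case (a) allows skewed noise and asymmetric losses. Case (b) allows arbitrary initial values. It includes the squared loss with centered noise, and every even convex function of the error with symmetric noise.

\begin{theorem}\label{thm:main}
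Let $\eta=\frac{D}{G(T)\sqrt T}$ and $C=\frac{\|b\|_1}{1-\lambda}+\frac{\kappa L\rho_0}{(1-\lambda)^2}$. Under U1--U4, Algorithm~\ref{alg:tsp} satisfies
\begin{equation}\label{eq:main}
\E\sum_{t=1}^T\big[\ell^M_t(\vg^{(t)})-f_t(\va,\vb)\big]\le DG(T)\sqrt T+C .
\end{equation}
Under U5 the generating parameters attain the infimum in \eqref{eq:regret}. In that case, and in every other case where they attain it,
\[
\Reg\le DG(T)\sqrt T+C=O\big(DG(T)\sqrt T\big).
\]
\end{theorem}

\emph{Remark 1:} The printed statement of \citet{Xie} omits U5, and it has no expectation on the learner's loss. Read literally, it is false. Appendix~\ref{app:counter} shows that the bound fails if we drop $\ell_t(x,x)=0$, or both (a) and (b), or the expectation. The noise has mean zero in all three examples.

\emph{Remark 2:} Our hypothesis $\vg^*\in\mathcal E$ is exactly that of \citet[Lemma B.1]{Xie}. Their comparator has errors $r^m_t=a(B)y_t-\sum_i\beta_ir^{m-i}_{t-i}$, with $r^m_t=0$ for $m<0$. The Taylor polynomials $u_m$ of $1/b$ obey $u_m=1-\sum_i\beta_iz^iu_{m-i}$, with $u_m=0$ for $m<0$. Hence $r^m_t=u_m(B)a(B)y_t$. Our proof does not use this identification.

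\emph{Remark 3:} Inequality \eqref{eq:main} does not use independence. If $G(T)$ depends on the data, the theorem holds with $\E\,G(T)$ in the bound. Diagonalizability only keeps $C$ constant. Indeed, $1/b$ is a product of $l_m$ geometric series, so $|\pi_j|\le(j+1)^{l_m-1}\lambda^j$ for every invertible $b$. With any fixed $\kappa$ in line 1, the same proof then gives $C=O(\log^{l_m-1}T)$.

\section{Multivariate Methods}\label{sec:multi}

\subsection{Online Prediction for EC-VARMA Models}

EC-VARMA-OGD \citep{Xie} is Algorithm~\ref{alg:tsp} with $(p,q)$ in place of $(l_a,l_m)$, parameters $\vg=(\hat\Pi,\hat\Gamma_1,\dots,\hat\Gamma_M)$, and forecasts
\[
\tilde\vx_t=\vx_{t-1}+\hat\Pi\vx_{t-1}+\sum_{i=1}^M\hat\Gamma_i\Delta\vx_{t-i}.
\]
The projection, $D$ and $G$ refer to the Frobenius norm. The set $\mathcal E$ bounds the nuclear norm of $\hat\Pi$ and the entries of each $\hat\Gamma_i$. It must again contain the approximation $\vg^*=(\Pi^*,\Gamma^*_1,\dots,\Gamma^*_M)$ of the generating model. With $u$ the degree-$m$ Taylor polynomial of $b^{-1}$, this is given by
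\begin{equation}\label{eq:gammavec}
u(z)a(z)=(1-z)\Big(I-\sum_{i=1}^M\Gamma^*_iz^i\Big)-\Pi^*z .
\end{equation}
Regret is defined as in \eqref{eq:regret}, over invertible EC-VARMA models.

\begin{theorem}\label{thm:multi}
Let $\vx_t$ be an invertible EC-VARMA process. Read U2--U5 for vector noise, losses on $\R^{2k}$ and the block companion matrix. Then Theorem~\ref{thm:main} holds for EC-VARMA-OGD, with the same $\eta$ and $C$.
\end{theorem}

\emph{Remark 1:} The proof gives $\Pi^*=u(1)\Pi$, so the approximation does not increase the cointegrating rank.

\section{NonSTOP}\label{sec:nonstop}

When the transformation is unknown, NonSTOP runs $n$ instances of the algorithms above as experts. In round $t$ it follows an expert $h_t$ drawn in proportion to weights that start equal. It then multiplies the weight of each expert $h$ by $(1-\omega)^{\ell_t(h)/\sigma_t}$. Here $\ell_t(h)\ge0$ is the loss of $h$, the rate is $\omega=\sqrt{(\log n)/T}\le\frac12$, and $\sigma_t$ is the largest loss of any expert in rounds $t-W,\dots,t$. We read $0/0$ as $0$.

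Call an expert \emph{valid} if it meets the hypotheses for \eqref{eq:main} in Theorem~\ref{thm:main} or~\ref{thm:multi}, with the noise that drives the data and a nonrandom gradient bound. Regret is measured against the model class of a valid expert. Let $D_*$, $G_*(T)$ and $C_*$ be the largest values of $D$, $G(T)$ and $C$ among valid experts, and let $B_T$ be the largest loss of any expert up to time $T$.

\begin{theorem}\label{thm:nonstop}
\emph{(i)} If every expert is valid and U5 holds in case (b), then NonSTOP has
\[
\Reg\le n\big(D_*G_*(T)\sqrt T+C_*\big).
\]
\emph{(ii)} If some expert is valid, U5 holds, and $\sigma_t$ is replaced by a constant $\bar B\ge B_T$, then
\[
\Reg\le2\bar B\sqrt{T\log n}+D_*G_*(T)\sqrt T+C_* .
\]
\end{theorem}

\emph{Remark 1:} Theorem 5.1 of \citet{Xie} states the bound $O(\max\{B_T,D_*G_*(T)\}\sqrt T)$. Its proof treats $n$ as a constant and applies the main theorem to every expert. It also inherits the assertion that no forecast beats $x_t-\eps_t$, which is U5(b). Part (i) recovers the bound in that setting, without the term $B_T$.

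\emph{Remark 2:} Part (ii) changes the algorithm, and a change is needed. With only one valid expert, the sliding window can cause linear regret (Appendix~\ref{app:counter}). In particular, Lemma E.1 of \citet{Xie} does not hold as stated. Its proof replaces $\sigma_t$ by $B_T$ in a power of $1-\omega$, which increases that power where a lower bound is required.

\section{Conclusions and Future Work}

Multiplying the model equation by a truncated inverse of the MA polynomial proves the regret bounds for ARMA, SARIMA and EC-VARMA prediction at once. The approximation step uses only the tails $\sum_{j\ge n}|\pi_j|$, so it would be natural to try it on models whose tails decay polynomially. We have not settled whether unmodified NonSTOP meets its bound when every expert is valid but only case (a) of U5 holds.

\appendix

\section{More Background: Companion Matrix}\label{app:companion}

The companion matrix $\vF$ has first row $(-\beta_1,\dots,-\beta_{l_m})$, ones just below the diagonal, and zeros elsewhere. Put $\pi_j=0$ for $j<0$. Comparing coefficients in $b(z)\sum_j\pi_jz^j=1$ gives $\pi_0=1$ and $\pi_j=-\sum_i\beta_i\pi_{j-i}$ for $j\ge1$. So $\pi_j,\dots,\pi_{j-l_m+1}$ form the first column of $\vF^j$, and U4 gives
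\begin{equation}\label{eq:pi}
|\pi_j|\le|\vF^j|\le\kappa\lambda^j .
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\textbf{Step 1: OGD competes with $\vg^*$.} Let $g_t=\nabla\ell^M_t(\vg^{(t)})$. The loss is convex, and projection onto $\mathcal E$ does not increase the distance to $\vg^*$. Hence
\[
\ell^M_t(\vg^{(t)})-\ell^M_t(\vg^*)\le\langle g_t,\vg^{(t)}-\vg^*\rangle
\le\frac{|\vg^{(t)}-\vg^*|^2-|\vg^{(t+1)}-\vg^*|^2}{2\eta}+\frac\eta2G(T)^2 .
\]
The sum over $t$ is at most $D^2/(2\eta)+\eta TG(T)^2/2=DG(T)\sqrt T$.

\medskip
\textbf{Step 2: $\vg^*$ competes with the generating model.} By \eqref{eq:gamma}, the forecast error of $\vg^*$ is $r_t=u(B)a(B)y_t$. Apply $u(B)$ to the identity $a(B)y_t=b(B)\eps_t+\delta_t$, which holds for all integers $t$:
\[
r_t-\eps_t=(ub-1)(B)\,\eps_t+u(B)\,\delta_t .
\]
In the first term, $ub-1=-\big(\sum_{j>m}\pi_jz^j\big)b$. In the second, $\delta_{t-j}=0$ unless $j\ge t$. Therefore
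\[
\E|r_t-\eps_t|\le M_{\max}\|b\|_1\sum_{j>m}|\pi_j|+\rho_0\sum_{j\ge t}|\pi_j|
\le\frac{\kappa}{1-\lambda}\big(M_{\max}\|b\|_1\lambda^{m+1}+\rho_0\lambda^t\big)
\]
by \eqref{eq:pi}. Since
\[
\ell^M_t(\vg^*)-f_t(\va,\vb)=\ell_t(x_t,x_t-r_t)-\ell_t(x_t,x_t-\eps_t)\le L|r_t-\eps_t|,
\]
summing over $t$ and using \eqref{eq:m} gives $\E\sum_t[\ell^M_t(\vg^*)-f_t(\va,\vb)]\le C$. Together with Step 1, this proves \eqref{eq:main}.

\medskip
\textbf{Step 3: Under U5, the generating model is optimal.} Let $v\in\R^2$, $w=(c,c)$ and $0<\theta<1$. Since $\ell_t(w/\theta)=0$, convexity gives $\ell_t((1-\theta)v+w)\le(1-\theta)\ell_t(v)$. Letting $\theta\to0$ gives $\ell_t(v+w)\le\ell_t(v)$, and using $-w$ gives equality. So shifting both arguments by the same amount does not change $\ell_t$. For any model $(\va',\vb')$, a shift by $\eps_t-x_t$ yields
\[
f_t(\va',\vb')=\ell_t(\eps_t,Z_t),\qquad Z_t=\hat y_t-(y_t-\eps_t).
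\]
Here $Z_t$ is a fixed finite linear combination of the initial values and $\eps_1,\dots,\eps_{t-1}$, so it is independent of $\eps_t$. By Jensen's inequality,
\[
\E f_t(\va',\vb')\ge\E\,\ell_t(\eps_t,\E Z_t)\ge\E\,\ell_t(\eps_t,0)=\E f_t(\va,\vb).
\]
The second inequality holds in case (a) because $\E Z_t=0$, and in case (b) by hypothesis. Finally, whenever $(\va,\vb)$ attains the infimum in \eqref{eq:regret}, the left side of \eqref{eq:main} is the regret.
\end{proof}

\section{Proof of Theorem~\ref{thm:multi}}

\begin{proof}
By \eqref{eq:ec}, $a(1)=-\Pi$. So the polynomial $u(z)a(z)+u(1)\Pi z$ vanishes at $z=1$. It equals $I$ at $z=0$ and has degree at most $m+p=M$. Dividing it by $1-z$ gives \eqref{eq:gammavec} with $\Pi^*=u(1)\Pi$. The forecast error of $\vg^*$ is therefore $u(B)a(B)\vx_t$.

Now read Appendices~\ref{app:companion} and~\ref{app:main} with $y_t=\vx_t$, $\beta_i=\Theta_i$, and $I$ in place of $1$. The entries of $\vF$ become $k\times k$ blocks, and $1/b$ becomes the two-sided inverse $b^{-1}$. No step interchanges two coefficients, so every line remains valid.
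\end{proof}

\section{Proof of Theorem~\ref{thm:nonstop}}

We use the weighted majority bound of \citet[Theorem 2]{FS}, combined with $-\log(1-\omega)\le\omega+\omega^2$ for $\omega\le\frac12$. Suppose $n$ weights start equal and are multiplied in round $t$ by $(1-\omega)^{c_t(h)}$, for arbitrary $c_t(h)\in[0,1]$. Then the normalized weights $q_t$ held at the start of each round satisfy, for every expert $h'$,
\begin{equation}\label{eq:wm}
\sum_t\sum_hq_t(h)c_t(h)\le(1+\omega)\sum_tc_t(h')+\frac{\log n}{\omega}.
\end{equation}

\begin{proof}
By Step 3, the benchmark is $\sum_t\E\,\ell_t(\eps_t,0)$ for every valid expert.

(i) Let $\psi_t(c)=\E\,\ell_t(\eps_t,c)-\E\,\ell_t(\eps_t,0)$, which is nonnegative by U5(b). Let $Z^h_t$ be the forecast of expert $h$ minus $x_t-\eps_t$. These variables and $h_t$ are jointly independent of $\eps_t$, so
\[
\Reg=\sum_t\E\,\psi_t(Z^{h_t}_t)\le\sum_h\sum_t\E\,\psi_t(Z^h_t).
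\]
Each inner sum is the regret of one expert, which \eqref{eq:main} bounds.

(ii) Apply \eqref{eq:wm} with $c_t(h)=\ell_t(h)/\bar B$ and a valid $h'$. The expected total loss exceeds that of $h'$ by at most $\bar B(\omega T+(\log n)/\omega)=2\bar B\sqrt{T\log n}$. Now add \eqref{eq:main} for $h'$.
\end{proof}

\section{Counterexamples}\label{app:counter}

These examples explain the form of our statements and play no part in the proofs. In the first three, U1--U4 hold, $\mathcal E=[-1,1]^M$ contains $\vg^*$, $L\le2$ and $|y_t|\le\frac32$. So $M=O(\log T)$, and we may take $DG(T)\sqrt T=O(\sqrt T\log T)$.

\paragraph{A loss that charges for correct forecasts.}
Let $y_t=\Delta x_t=\eps_t+\frac12\eps_{t-1}$, with $l_a=l_m=1$, independent uniform signs $\eps_t$, and zero initial values. Take $\ell_t(x,\tilde x)=|\tilde x|$. In round $t$ the learner loses at least $|x_{t-1}|-\frac32M$. Since $\E|x_t|=\Omega(\sqrt t)$, its expected total loss is $\Omega(T^{3/2})$. For $0<\theta<1$, the invertible model $(\alpha',\beta')=(\theta-1,-\theta)$ forecasts $\hat y_t=\theta\hat y_{t-1}-y_{t-1}$. This tends to $-x_{t-1}$ as $\theta\to1$. So the infimum in \eqref{eq:regret} is $0$, and $\Reg=\Omega(T^{3/2})$.

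\paragraph{Centered noise with an uncentered start.}
Let $y_t=x_t=\eps_t+\frac12\eps_{t-2}$ for $t\ge1$, with $l_a=l_m=2$, $x_0=1$, and all other initial values zero. Put $S=\{2\lfloor j^{3/2}\rfloor+1:j\ge1\}$. For $t\in S$, let the $\eps_t$ be independent uniform signs and let $\ell_t(x,\tilde x)=\max(x-\tilde x,0)$. For other $t$, let $\eps_t=0$ and $\ell_t=0$.

The set $S$ has $N=\Theta(T^{2/3})$ elements up to $T$, and all but $O(M^2)$ of them follow a gap longer than $M+2$. In those rounds the learner sees only zeros, forecasts $0$, and loses $\frac12$ in expectation. Now consider the invertible model $\va'=(1,\theta)$, $\vb'=(0,-\theta)$. It has $\hat y_1=1$ and $\hat y_t=x_{t-1}+\theta\hat y_{t-2}$ for $t\ge3$. Since $x_t=0$ for even $t\ge2$, its forecast at odd $t$ is $\theta^{(t-1)/2}$. As $\theta\to1$, its loss in the same rounds tends to $0$. So the infimum is $O(M^2)$, and $\Reg=\Omega(T^{2/3})$.

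\paragraph{No bound for every data sequence.}
In the previous example, make $x_0$ an independent uniform sign, so that U5(a) holds. Consider the path on which all signs up to time $T$ are positive. The learner loses at least $N-O(M^2)$. The infimum of the models' losses on this path is $O(M^2)$, and the infimum of their expected losses is at most $N/2$. The realized loss exceeds both benchmarks by $\Omega(T^{2/3})$.

\paragraph{The sliding window with one valid expert.}
Fix $W$ and put $\nu=1/(30(W+3))$. Let $x_t=\eps_t$ be independent, equal to $1-\nu$ with probability $\nu$ and to $-\nu$ otherwise, with zero initial values. Take $l_a=1$, $l_m=0$ and $\mathcal E=[-\frac12,\frac12]$. Use the squared loss, continued linearly for errors larger than $2$, which never occur. Expert 1 forecasts $\gamma x_{t-1}$ and is valid. Expert 2 differences once and forecasts $x_{t-1}+\gamma'\Delta x_{t-1}$. Both cases of U5 hold, and all losses and gradients are bounded.

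Call a round $t\ge W+3$ \emph{quiet} if $x_{t-W-2}=\dots=x_t=-\nu$. The number $N$ of other rounds has $\E N\le T/30+W+2$. Throughout the window of a quiet round, expert 2 loses $0$, while expert 1 loses between $\nu^2/4$ and $9\nu^2/4$. So in a quiet round the scaled losses satisfy $c_t(1)\ge\frac19$ and $c_t(2)=0$. By \eqref{eq:wm} with $h'=2$,
\[
\frac19\sum_{t\text{ quiet}}q_t(1)\le\frac32N+\sqrt T,
\qquad\text{so}\qquad
\sum_{t\text{ quiet}}q_t(2)\ge T-15N-9\sqrt T .
\]
Expert 2 forecasts $-\nu$ in every quiet round. Since $x_t$ is centered and independent of the forecast $\tilde x_t$ of NonSTOP,
\[
\Reg=\sum_t\E\,\tilde x_t^2\ge\nu^2\,\E\sum_{t\text{ quiet}}q_t(2)\ge\frac{\nu^2T}{2}-O(\sqrt T).
\]

\end{document}
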